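# The VC-Dimension of Context Free Programs over the Natural Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nienhuys-Cheng and Polman showed that context free logic programs with a fixed number of clauses are learnable from polynomially many examples, but not uniformly. On atoms of size at most $n$, their arguments place the VC-dimension between the orders $\log n/\log\log n$ and $n\log n$. We study this gap in the language of zero, successor and one predicate. For a unary predicate, the base clause $P(0)$ and a fixed number $k$ of recursive clauses, we prove that the dimension is $(k-1+o(1))\log_2 n$. Equivalently, this is the VC-dimension of the $k$-generated submonoids of $\mathbb N$ on $\{0,\dots,n\}$. For arity $m<k$ we prove the lower bound $(m(k-m)-o(1))\log_2 n$. With a binary function symbol and a binary predicate, two clauses already attain the order $n\log n$.

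## 1 Introduction and Preliminaries

In [12], Nienhuys-Cheng and Polman treat least Herbrand models as concepts and ask how many examples are needed to learn them. For context free programs they give two arguments. A count of programs bounds the VC-dimension by $O(n\log n)$. A construction with primes, using the base clause $P(0)$ and one recursive clause, shatters a set with order $\log n/\log\log n$ elements.

That construction works over the natural numbers, as do their examples *Even* and *Plus*. We determine how far it can be improved by adding recursive clauses. Divisibility turns out to be a lower order effect: the first recursive clause contributes $o(\log n)$ to the dimension, and each further one contributes $(1+o(1))\log_2 n$.

Section 2 states the results and Section 3 proves the upper bounds, which are short. The lower bound takes Sections 4 to 6. Section 7 shows that the bound $O(n\log n)$ cannot be improved for general languages.

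**Basic notions** A class $\mathcal F$ of sets *shatters* $S$ if every subset of $S$ has the form $S\cap M$ with $M\in\mathcal F$. The *size* of an atom is the number of occurrences of variables, constants and function symbols in it. For a class of models, $d_n(\mathcal F)$ is the largest cardinality of a shattered set of ground atoms of size at most $n$.

This number governs the sample complexity. In particular, learning with error $\varepsilon\le 1/8$ and success probability $99/100$ takes $\Omega(d_n/\varepsilon)$ examples when $d_n\geq 2$, whatever the running time of the learner [5].

**Notations** Logarithms are to base 2, and $0\in\mathbb N$. For vectors and matrices, $|\cdot|$ is the largest absolute value of an entry. The torus $\mathbb T^q=\mathbb R^q/\mathbb Z^q$ carries the corresponding distance and the uniform probability measure. We write $e_i$ for unit vectors and $\mathbf 1$ for the all-one vector. Arities and numbers of clauses are fixed in all asymptotic statements.

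## 2 Context Free Programs over the Natural Numbers

**Definition context free program.** A program is *context free* if each clause is an atom or has the form $P(t_1,\dots,t_m)\leftarrow P(X_1,\dots,X_m)$, where the $X_i$ are distinct variables and $X_i$ occurs in $t_i$.

Until Section 7, the language consists of the constant $0$, the successor $s$ and one predicate $P$ of arity $m$. We identify $P(s^{x_1}(0),\dots,s^{x_m}(0))$ with $x\in\mathbb N^m$. A recursive clause then adds a fixed vector to $x$.

**An example** The program

$$P(0).\qquad P(s^3(X))\leftarrow P(X).\qquad P(s^5(X))\leftarrow P(X).$$

has the model $3\mathbb N+5\mathbb N=\{0,3,5,6,8,9,10,\dots\}$.

**Two classes** Let $\mathcal C_{m,c}$ consist of the models of context free programs with at most $c$ clauses. Let $\mathcal B_{m,k}\subseteq\mathcal C_{m,k+1}$ consist of the models given by the base clause $P(0,\dots,0)$ and at most $k$ recursive clauses. These are the sets $A\mathbb N^k$ with $A\in\mathbb N^{m\times k}$.

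**Theorem 1.** *For every $k\ge1$,*
$$d_n(\mathcal B_{1,k})=(k-1+o(1))\log n.$$

**Theorem 2.** *If $1\le r\le\min(m,k-1)$, then*
$$d_n(\mathcal B_{m,k})\ge (r(k-r)-o(1))\log n.$$

**Corollary 3.** *If $c\ge m+2$, then*
$$(m(c-1-m)-o(1))\log n\le d_n(\mathcal C_{m,c})\le mc\log n+O(1).$$
*For $m=1$ the upper bound improves to $(c-1+o(1))\log n$.*

For each arity, the ratio of the two coefficients in Corollary 3 tends to 1 as $c$ grows. Theorem 1 and Corollary 3 follow from Theorem 2 and the next lemma.

## 3 Upper Bounds

We refine the counting method of [12].

**Lemma 4.** *For all $m,c,k\geq1$:*

1. $d_n(\mathcal C_{m,c})\le mc\log n+O(1)$.
2. $d_n(\mathcal B_{1,k})\le(k-1)\log n+O(\log n/\log\log n)$.
3. $d_n(\mathcal C_{1,c})\le(c-1)\log n+O(\log\log n)$.

*Proof.* As in [12], clauses whose head has size greater than $n$ may be deleted. Up to renaming there are $O(n^m)$ other clauses, which proves 1. In the remaining parts let $S$ be a shattered set, of cardinality $d=O(\log n)$.

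For 2, note that $0\notin S$. If a model with generators $a_1,\dots,a_k\le n$ meets $S$, then some $x\in S$ equals $\sum z_ia_i$, with $0\le z_i\le n$. After renumbering, $z_ka_k>0$. Each pair $(a_i,z_i)$ with $i<k$ has product at most $n$, which leaves $O(n\log n)$ possibilities for it. The last generator divides the positive integer $x-\sum_{i<k}z_ia_i$. By the standard bound on the number of divisors,
$$2^d-1\le d\cdot O(n\log n)^{k-1}\cdot 2^{O(\log n/\log\log n)}.$$

For 3, suppose first that no point of $S$ is derived from a ground unit clause. Then the model cuts out one of the $d+1$ final segments of $S$. Otherwise some $x\in S$ equals $b+\sum z_ia_i$, where $P(s^b(0))$ is a clause. The other clauses, together with the multipliers $z_i$, can be chosen in $O(n\log n)^{c-1}$ ways. These data and $x$ determine $b$. Hence $2^d\le d+1+d\cdot O(n\log n)^{c-1}$. $\square$

## 4 How to Obtain a Majority Vote from a Program

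Take coprime positive integers $a_1,a_2$, and integers $y_1,y_2$ with $a_1y_2-a_2y_1=1$. Then $x\in a_1\mathbb N+a_2\mathbb N$ exactly when the interval $[xy_1/a_1,\ xy_2/a_2]$ contains an integer. This interval has length $x/(a_1a_2)$. For $x$ near $a_1a_2/2$, the program therefore tests whether a fixed multiple of $x$ falls in an arc covering about half the circle. With more generators, we will replace this arc by a majority vote among several circles.

Fix $q,r\ge1$ and put $k=q+r$.

**Definition majority set.** Let
$$\Delta=\{y\in\mathbb R^q: y_1,\dots,y_q>0,\ y_1+\dots+y_q<q/2\}.$$
The *majority set* $W$ is the image of $\Delta$ in $\mathbb T^q$.

The set $W$ is open. The set $-W$ misses the image of the closure $\overline\Delta$. Indeed, if $y\in\Delta$ and $y'\in\overline\Delta$, then $y+y'$ has positive coordinates with sum less than $q$, so it is not an integer vector. Taking fractional parts shows that $W\cup -W$ has full measure. Thus $W$ has measure $1/2$.

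**Lattices** Let $\mathcal X=SL_k(\mathbb R)/SL_k(\mathbb Z)$ be the space of lattices of covolume one in $\mathbb R^k$. Its invariant probability measure $\mu$ has full support. For $R>0$ and $Y\in\mathbb R^{q\times r}$ put
$$D_R=\begin{pmatrix}R^{r/k}I_q&0\\0&R^{-q/k}I_r\end{pmatrix},\qquad U_Y=\begin{pmatrix}I_q&Y\\0&I_r\end{pmatrix}.$$
Then $D_RU_Y=U_{RY}D_R$. We use three published facts.

- **Mahler's criterion** (see [3]). For $\kappa>0$, the set $K_\kappa\subseteq\mathcal X$ of lattices with no nonzero vector of norm less than $\kappa$ is compact.
- **Moore's theorem** [10]. Every closed noncompact subgroup of $SL_k(\mathbb R)$ acts ergodically on $(\mathcal X,\mu)$. In particular, it has a dense orbit.
- **Equidistribution** [8, Theorem 1.1]. Let $\alpha$ and $\beta$ be smooth compactly supported functions on $\mathbb R^{q\times r}$ and $\mathcal X$. As $C\to\infty$, uniformly for $\Lambda$ in any compact set,
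$$\int\alpha(Y)\,\beta(D_CU_Y\Lambda)\,dY\longrightarrow\int\alpha\,dY\int\beta\,d\mu.$$

**Lemma 5.** *Let $\mathcal O\subseteq\mathcal X$ be nonempty and open, and let $\kappa,\rho>0$. The following holds for all sufficiently large $C$. For every $\Lambda\in K_\kappa$, every coset of $\mathbb Z^{q\times r}$ in $\mathbb R^{q\times r}$ contains a matrix $Y$ with $|Y|\le\rho C$ and $U_YD_C\Lambda\in\mathcal O$.*

*Proof.* Choose $\Lambda_0$ with a dense orbit under $\{U_Z:Z\in\mathbb Z^{q\times r}\}$. For each $Y_1\in[0,1]^{q\times r}$ there is an integer matrix $Z$ with $U_{Y_1+Z}\Lambda_0\in\mathcal O$. The same $Z$ works on a neighbourhood of $(Y_1,\Lambda_0)$. By compactness of the cube, there are an open set $\mathcal O'\ni\Lambda_0$ and a constant $b$ with this property: for each $\Lambda'\in\mathcal O'$, every coset contains some $Y''$ with $|Y''|\le b$ and $U_{Y''}\Lambda'\in\mathcal O$.

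By equidistribution, for large $C$ and every $\Lambda\in K_\kappa$ there is $Y'$ with $|Y'|\le\rho/2$ and
$$U_{CY'}D_C\Lambda=D_CU_{Y'}\Lambda\in\mathcal O'.$$
Choose $Y''$ for this lattice so that $Y=CY'+Y''$ is in the prescribed coset. Then $|Y|\le\rho C$ as soon as $C\ge2b/\rho$. $\square$

The next lemma turns a real matrix $\Theta$ into a program. The atoms in its conclusion do not depend on $\Theta$, which is essential for shattering.

**Lemma 6.** *Let $F\subset W$ be compact and $\kappa>0$. There is an integer $C\ge2$ with the following property. Suppose that $R$ is a positive integer and that $\Theta\in\mathbb R^{q\times r}$ satisfies $D_RU_\Theta\mathbb Z^k\in K_\kappa$. Then there is $A\in\mathbb N^{r\times k}$ such that, for all $\xi\in\mathbb Z^r$ with $|\xi|\le R$,*
$$\Theta\xi\in F\ \Longrightarrow\ CR\mathbf 1+\xi\in A\mathbb N^k,\qquad
-\Theta\xi\in F\ \Longrightarrow\ CR\mathbf 1+\xi\notin A\mathbb N^k.$$
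*Here $\Theta\xi$ is read modulo $\mathbb Z^q$.*

*Proof.* Choose $\rho>0$ so that the closed $r\rho$-neighbourhood $F'$ of $F$ lies in $W$. Choose a compact $F_0\subset\Delta$ whose image contains $F'$. Let $\Delta'\subset\mathbb R^q$ be the preimage of the complement of $-F'$. It is open and contains $\overline\Delta$.

Let $v_0,\dots,v_q$ be the vertices of $\Delta$. The vectors $b_i=(e_i+\mathbf 1)/(r+1)$ form a basis of $\mathbb R^r$, have positive entries, and add up to $\mathbf 1$. Let $M_0$ be the matrix with columns
$$(v_0,b_1),\dots,(v_q,b_1),\ (0,b_2),\dots,(0,b_r).$$
It is invertible, and $M_0^{-1}(y,\mathbf 1)$ consists of the barycentric coordinates of $y$ followed by $r-1$ ones. Consequently there are an open neighbourhood $\mathcal U$ of $M_0$ in $GL_k(\mathbb R)$ and a number $\gamma>0$ such that
$$F_0\subseteq\{y:M^{-1}(y,\zeta)\ge0\}\subseteq\Delta'\qquad(M\in\mathcal U,\ |\zeta-\mathbf 1|\le\gamma).\tag{1}$$
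The first inclusion holds by compactness. For the second, the first $q+1$ inequalities already define a simplex close to $\overline\Delta$. Shrink $\mathcal U$ so that the last $r$ rows of all its members are positive.

The lattices in $\mathcal X$ of the form $\lambda M\mathbb Z^k$, with $\lambda>0$ and $M\in\mathcal U$, form a nonempty open set $\mathcal O$. Take an integer $C\ge\max(2,1/\gamma)$ large enough for Lemma 5.

Given $R$ and $\Theta$, put $N=CR$. Apply Lemma 5 to $\Lambda=D_RU_\Theta\mathbb Z^k$ and the coset of $-N\Theta$, and let $\Theta'=\Theta+Y/N$. Then
$$N\Theta'\in\mathbb Z^{q\times r},\qquad|\Theta'-\Theta|\le\rho/R,\qquad D_NU_{\Theta'}\mathbb Z^k=U_YD_C\Lambda\in\mathcal O.$$
So $D_NU_{\Theta'}\Gamma=\lambda M$ for some $\Gamma\in GL_k(\mathbb Z)$, $\lambda>0$ and $M\in\mathcal U$. Let $A$ consist of the last $r$ rows of $\Gamma$. Its entries are positive integers.

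Since $\Gamma$ is unimodular, an integer vector $x$ is in $A\mathbb N^k$ exactly when $\Gamma^{-1}(y,x)\ge0$ for some $y\in\mathbb Z^q$. This inequality is equivalent to
$$M^{-1}(y+\Theta'x,\ x/N)\ge0.$$
For $x=N\mathbf 1+\xi$ we have $|x/N-\mathbf 1|\le\gamma$. Moreover, $\Theta'x\equiv\Theta'\xi$ modulo $\mathbb Z^q$, and $\Theta'\xi$ is within $r\rho$ of $\Theta\xi$. If $\Theta\xi\in F$, some $y+\Theta'x$ lies in $F_0$. If $-\Theta\xi\in F$, none lies in $\Delta'$. Both conclusions now follow from (1). $\square$

## 5 Prescribing the Outcomes of Many Votes

A point $\theta\in\mathbb T^q$ with denominator $p$ contains $q\log p$ bits. We want to recover almost all of them from votes on multiples of $\theta$. This would fail if the vote depended mainly on a lower dimensional projection of the torus. The symmetry of the simplex rules that out.

For a rational subspace $V\subseteq\mathbb R^q$, let
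$$V^\circ=\{z\in\mathbb T^q:h\cdot z=0\text{ in }\mathbb R/\mathbb Z\text{ for all }h\in V\cap\mathbb Z^q\}.$$
For a function $u$ on $\mathbb T^q$, let $u_V(y)$ be its average over $y+V^\circ$. The Fourier series of $u_V$ consists of the terms of that of $u$ with frequency in $V$.

**Lemma 7.** *For every $0<\eta<1$ there is a smooth $u:\mathbb T^q\to[0,3]$, with integral 1 and compact support in $W$, such that for every rational subspace $V$,*
$$\int u\log(u_V+\eta)\le\frac{\dim V}{q}+2\eta.$$

*Proof.* Let $f=2\cdot1_W-1$. It is odd almost everywhere, so $\hat f(0)=0$ and $\sum_{h\ne0}|\hat f(h)|^2=1$.

Permuting the quantities $q/2-\sum y_i,\ y_1,\dots,y_q$ gives affine symmetries of $\Delta$. Their linear parts lie in $GL_q(\mathbb Z)$ and form the standard irreducible representation of $S_{q+1}$. The transposed group is also irreducible, and it preserves $|\hat f(h)|$.

Choose an inner product invariant under this group. Let $\pi_h$ and $\pi_V$ be the orthogonal projections onto $\mathbb Rh$ and $V$. The operator $B=\sum_{h\ne0}|\hat f(h)|^2\pi_h$ is self-adjoint, has trace 1 and commutes with the group. Its eigenspaces are invariant, so $B=I_q/q$. Hence
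$$\int f_V^2=\sum_{h\in V\cap\mathbb Z^q}|\hat f(h)|^2\le\operatorname{tr}(B\pi_V)=\frac{\dim V}{q}.$$

For $|z|\le1$ we have
$$\frac{(1+z)\log(1+z)+(1-z)\log(1-z)}2=\frac1{\ln2}\sum_{i\ge1}\frac{z^{2i}}{2i(2i-1)}\le z^2.$$
As $f_V$ is odd, the function $v=1+f$ therefore satisfies $\int v_V\log v_V\le\dim V/q$.

The function $\Phi(z)=z\log(z+\eta)$ is Lipschitz on $[0,3]$, and $\Phi(z)\le z\log z+\eta/\ln2$. Also,
$$\int u\log(u_V+\eta)=\int\Phi(u_V),\qquad\|u_V-v_V\|_1\le\|u-v\|_1.$$
Since $1/\ln2<2$, it suffices to take $u$ close enough to $v=2\cdot 1_W$ in $L^1$, with a tolerance independent of $V$. A normalized smooth cutoff of the open set $W$ does this. $\square$

**Random phases** Fix $0<\tau<1/k$. For a large prime $p$ put
$$G=(p^{-1}\mathbb Z/\mathbb Z)^q,\qquad t=\lfloor(1-\tau)q\log p\rfloor.$$
We first allow each of $t$ votes to be shifted by a random phase. Below, $\phi=(\phi_1,\dots,\phi_t)$ is uniform in $(\mathbb T^q)^t$, and $\mathbb E_\theta$ is the average over $G$.

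**Lemma 8.** *There is a compact $F\subset W$, independent of $p$, with the following property. For each large prime $p$ there are integers $x_1,\dots,x_t\in\{0,\dots,p-1\}$ and weights $w_\sigma(\theta,\phi)\ge0$, for $\sigma\in\{-1,1\}^t$ and $\theta\in G$, such that:*

1. *If $w_\sigma(\theta,\phi)>0$, then $\sigma_j(x_j\theta+\phi_j)\in F$ for all $j$.*
2. *$\mathbb E_\phi\,w_\sigma(\theta,\phi)\le1$ for all $\sigma$ and $\theta$.*
3. *$\Pr_\phi[\mathbb E_\theta\,w_\sigma(\theta,\phi)<1/2]\to0$ as $p\to\infty$, uniformly in $\sigma$.*

*Proof.* Put $\eta=\tau/(4q)$, take $u$ from Lemma 7, and let $F$ be its support. Choose $H\ge1$ with $\sum_{|h|>H}|\hat u(h)|\le\eta$. Let $\mathcal V$ be the finite family of nonzero subspaces spanned by integer vectors of norm at most $H$. For $V\in\mathcal V$ put
$$J_V=2^{t(\dim V/q+3\eta)}\le p^{\dim V-\tau/4}.\tag{2}$$

*The weights.* For the moment let $x=(x_1,\dots,x_t)$ be arbitrary, and write $y_j=\sigma_j(x_j\theta+\phi_j)$. Define $w_\sigma(\theta,\phi)=\prod_ju(y_j)$ if
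$$\prod_j(u_V(y_j)+\eta)\le J_V\quad\text{for all }V\in\mathcal V,\tag{3}$$
and let the weight be zero otherwise. Property 1 is clear.

The $y_j$ are independent and uniform. So $\mathbb E_\phi w_\sigma(\theta,\phi)$ is the probability of (3) for independent points with density $u$. This proves 2. By Lemma 7 and the law of large numbers, that probability is $1-o(1)$. It does not depend on $x$, $\sigma$ or $\theta$.

*A second moment bound independent of $\sigma$.* For $\delta\in G$, let $V(\delta)$ be the span of the integer vectors $h$ with $|h|\le H$ and $h\cdot\delta=0$. These vectors generate a subgroup of $V(\delta)\cap\mathbb Z^q$ whose index is bounded independently of $p$. As $p\delta=0$, we get $\delta\in V(\delta)^\circ$ for large $p$.

Put $J_{\{0\}}=1$, and define
$$\omega^{\{0\}}(z)=\int u(y)u(y+z)\,dy,\qquad\omega^V(z)=\int\frac{u(y)u(y+z)}{u_V(y)+\eta}\,dy\quad(V\in\mathcal V).$$
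For $z\in V^\circ$ the function $u_V$ is invariant under translation by $z$, so $\omega^V(-z)=\omega^V(z)$. By (3), for every $V\in\mathcal V$,
$$w_\sigma(\theta,\phi)\le J_V\prod_j\frac{u(y_j)}{u_V(y_j)+\eta}.$$
Also $w_\sigma(\theta+\delta,\phi)\le\prod_ju(y_j+\sigma_jx_j\delta)$. Multiply these bounds with $V=V(\delta)$, replacing the first by $\prod_j u(y_j)$ when $V(\delta)=\{0\}$. Averaging over $\phi$, $\theta$ and $\delta$ gives, for every $\sigma$,
$$\mathbb E_\phi\big(\mathbb E_\theta\,w_\sigma(\theta,\phi)\big)^2\le T(x):=\mathbb E_\delta\,J_{V(\delta)}\prod_j\omega^{V(\delta)}(x_j\delta).\tag{4}$$

*The choice of $x$.* Choose the $x_j$ independently and uniformly from $\{0,\dots,p-1\}$. Then
$$\mathbb E_{x_j}u(y+x_j\delta)=\sum_{h\cdot\delta=0}\hat u(h)e^{2\pi i\,h\cdot y}\le u_{V(\delta)}(y)+\eta,\tag{5}$$
because the sum includes all frequencies in $V(\delta)$, and its other frequencies have norm greater than $H$. We divide the contributions to $\mathbb E_xT(x)$ into three kinds.

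- Suppose $V(\delta)=V\ne\{0\}$. By (5), $\mathbb E_{x_j}\omega^V(x_j\delta)\le1$. Since $V\cap\mathbb Z^q$ is a direct summand of $\mathbb Z^q$, a fraction $p^{-\dim V}$ of $G$ lies in $V^\circ$. By (2), these $\delta$ contribute at most $|\mathcal V|p^{-\tau/4}$ in total.
- Suppose $V(\delta)=\{0\}$, but $h\cdot\delta=0$ for some $h$ with $0<|h|\le t$. The fraction of such $\delta$ is at most $(2t+1)^q/p$. By (5), each gives an expected product of at most $(1+\eta)^t\le p^{\tau/2}$. Their contribution is $o(1)$.
- For the remaining $\delta$, all nonzero frequencies in (5) have norm greater than $t$. As $u$ is smooth, the sum is $1+O(t^{-2})$. Their contribution is at most $1+o(1)$.

Thus some $x$ has $T(x)\le1+o(1)$. For this $x$, (4) shows that $\mathbb E_\theta w_\sigma$ has mean $1-o(1)$ and variance $o(1)$, uniformly in $\sigma$. Chebyshev's inequality gives 3. $\square$

## 6 The Shattered Set

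Lemma 8 realizes each sign pattern for most phases. Shattering requires all patterns on one set of atoms. We therefore store several independent lists of phases in the leading digits of the atoms, and let the program select a list that works.

*Proof of Theorem 2.* Put $q=k-r$. We may assume $m=r$, since atoms and generators can be padded with zeros. Fix $0<\tau<1/k$ and take $F$ from Lemma 8. Choose an integer $Q\ge2$ such that the closed $2/Q$-neighbourhood $F_1$ of $F$ lies in $W$. For a large prime $p$, take $G$, $t$, the $x_j$ and the weights as in that lemma, and put
$$L=\left\lfloor\frac{\tau\log p}{q\log Q}\right\rfloor,\qquad R=\lceil p^{1+\tau}\rceil.$$
Then $pQ^{qL}\le R$, and $rt\le bL$ for a constant $b$ independent of $p$. Fix $0<\kappa<1$ with $2^r(3\kappa)^k<2^{-b-1}$.

For $1\le\ell\le L$ let
$$\psi_\ell=Q^{-(\ell-1)q}\,(Q^{-1},\dots,Q^{-q})\in\mathbb R^q.$$
For $\boldsymbol\theta=(\theta_1,\dots,\theta_r)\in G^r$, let $\Theta_\ell(\boldsymbol\theta)$ have columns $\theta_i+\psi_\ell/p$, with $\theta_i$ represented in $[0,1)^q$. Call $\boldsymbol\theta$ *bad for $\ell$* if $D_RU_{\Theta_\ell(\boldsymbol\theta)}\mathbb Z^k\notin K_\kappa$, and *good for $\ell$* otherwise.

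*Few tuples are bad.* If $\boldsymbol\theta$ is bad, there is $z\in\mathbb Z^r$ with $0<|z|<\kappa R^{q/k}$ such that $\Theta_\ell(\boldsymbol\theta)z$ is within $\kappa R^{-r/k}$ of $\mathbb Z^q$. For large $p$ there are at most $(3\kappa R^{q/k})^r$ candidates for $z$.

Since $\tau<1/k$, both $R^{q/k}$ and $R^{r/k}$ are $o(p)$. Each candidate is therefore nonzero modulo $p$, and for uniform $\boldsymbol\theta$ the point $\Theta_\ell(\boldsymbol\theta)z$ is uniform on a translate of $G$. The probability that it is this close to $\mathbb Z^q$ is at most
$$(2\kappa R^{-r/k}+1/p)^q\le(3\kappa R^{-r/k})^q.$$
Hence, for each $\ell$, the fraction of bad tuples is at most $(3\kappa)^k$.

*Every pattern has a list.* Choose independent uniform phases $\phi_{\ell ij}\in\mathbb T^q$ for $\ell\le L$, $i\le r$ and $j\le t$. Fix $\ell$ and a sign matrix $\sigma\in\{-1,1\}^{r\times t}$ with rows $\sigma_i$. Give $\boldsymbol\theta$ the weight
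$$\prod_{i=1}^r w_{\sigma_i}\big(\theta_i,(\phi_{\ell ij})_j\big).$$
By property 3, its average over $G^r$ is at least $2^{-r}$ with probability $1-o(1)$. By property 2, the contribution of the bad tuples to this average has expectation at most $(3\kappa)^k$. By Markov's inequality, that contribution reaches $2^{-r}$ with probability less than $2^{-b-1}$.

So, except with probability less than $2^{-b}$, some tuple that is good for $\ell$ has positive weight. By property 1 it satisfies
$$\sigma_{ij}(x_j\theta_i+\phi_{\ell ij})\in F\quad\text{for all }i,j.\tag{6}$$
The $L$ lists are independent, so all of them fail with probability less than $2^{-bL}\le2^{-rt}$. There are $2^{rt}$ sign matrices. We can therefore fix the phases so that every $\sigma$ satisfies (6) for some $\ell$ and some $\boldsymbol\theta$ good for $\ell$.

*Storing the lists.* If $y=\sum_\nu y_\nu Q^\nu$ in base $Q$, then the fractional part of $yQ^{-\nu-1}$ lies in $[y_\nu/Q,(y_\nu+1)/Q)$. Each coordinate of each $y\psi_\ell$ is thus controlled by its own digit. Choose integers $0\le y_{ij}<Q^{qL}$ such that $y_{ij}\psi_\ell$ is within $1/Q$ of $\phi_{\ell ij}$ for all $\ell$. Put
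$$\xi_{ij}=x_j+p\,y_{ij}<R.$$
Modulo $\mathbb Z^q$,
$$\Theta_\ell(\boldsymbol\theta)\,(\xi_{ij}e_i)\equiv x_j\theta_i+y_{ij}\psi_\ell+\frac{x_j}{p}\psi_\ell.$$
This is within $2/Q$ of $x_j\theta_i+\phi_{\ell ij}$. By (6), every $\sigma$ has a matrix $\Theta$ with $D_RU_\Theta\mathbb Z^k\in K_\kappa$ and $\sigma_{ij}\Theta(\xi_{ij}e_i)\in F_1$ for all $i,j$.

*The atoms.* Apply Lemma 6 to $F_1$ and $\kappa$. Its constant $C$ does not depend on $p$. For every $\sigma$ we obtain a model in $\mathcal B_{r,k}$ that contains
$$CR\mathbf 1+\xi_{ij}e_i$$
exactly when $\sigma_{ij}=1$. These $rt$ atoms are therefore distinct and shattered. Their size is $O(p^{1+\tau})$.

By Bertrand's postulate we can choose $p$ of order $n^{1/(1+\tau)}$ so that all these sizes are at most $n$. Then
$$d_n(\mathcal B_{r,k})\ge rq\,\frac{1-\tau}{1+\tau}\log n-O(1).$$
Since $\tau$ can be arbitrarily small, the theorem follows. $\square$

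## 7 Another Language

The logarithmic upper bounds depend on the language. When terms can branch, the count in [12] already has the right order.

**Proposition 9.** *In the language with one constant, one binary function symbol and one binary predicate, context free programs with two clauses have $d_n=\Theta(n\log n)$.*

*Proof.* The upper bound follows from the count in [12]. For the lower bound let $p$ be an odd prime, and number the points of $\mathbb F_p^2$ by $0,\dots,v-1$, where $v=p^2$. Let $I=\mathbb F_p\times\{1,\dots,(p-1)/2\}$. For $i=(a,b)\in I$, define
$$\lambda_i(x,y)=y-ax\bmod p.$$

For any prescribed values of the $\lambda_i$, there is an injection $\pi:I\to\mathbb F_p^2$ such that $\lambda_i(\pi(i))$ has the prescribed value. To see this, note that each index is assigned a line, and each line is assigned to fewer than $p/2$ indices. Any $\ell\le p$ distinct lines cover at least $\ell p-\binom\ell2\ge\ell p/2$ points. More than $p$ lines cover at least $p^2/2>|I|$ points. Hall's theorem gives $\pi$.

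Write the function symbol as $\langle\cdot,\cdot\rangle$, put $1=\langle0,0\rangle$, and use the same symbol to build lists ending in $0$. Let $m_z$ be the variable $Y_i$ if $z=\pi(i)$, and $0$ if $z$ is not in the image of $\pi$. Consider the program
$$P\big([Y_i]_{i\in I},\ [\langle1,m_0\rangle,\langle Z_1,m_1\rangle,\dots,\langle Z_{v-1},m_{v-1}\rangle\mid T]\big).$$
$$P(X,[Z\mid Y])\leftarrow P(X,Y).$$

For $i\in I$ and $B\subseteq\{0,\dots,v-1\}$ we form an atom of size $O(p^2)$. Its first argument is the list with $1$ in place $i$ and $0$ elsewhere. Its second argument is a list of pairs of bits, in positions $0,\dots,2v-2$. The first bit is $1$ exactly at the positions $v-1-z$ with $z\in B$. The second bit is $1$ only at position $v-1$.

The unit clause can match only a suffix starting at a position $v-1-z$ with $0\le z<v$. It does so exactly when $z\in B$ and $z=\pi(i)$. The atom is therefore true exactly when $\pi(i)\in B$.

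For each $i$ and each $0\le j<\lfloor\log p\rfloor$, take for $B$ the set on which binary digit $j$ of $\lambda_i$ is 1. The resulting $|I|\lfloor\log p\rfloor$ atoms are shattered. Choose $p$ of order $\sqrt n$. $\square$

## 8 Conclusions

For a unary predicate over the natural numbers with base clause $P(0)$, we have determined the coefficient of $\log n$ in the VC-dimension for every fixed number of recursive clauses. By Lemma 4, the prime construction of [12] has the optimal order for one recursive clause. From two recursive clauses on, the dimension is larger by a factor of order $\log\log n$. For arity $m$ and any fixed $c\ge m+2$, the whole context free class over the natural numbers has dimension $\Theta(\log n)$.

**Open Problems** Two leading constants remain undetermined. With arbitrary unit clauses and a unary predicate, our lower and upper coefficients are $c-2$ and $c-1$. For $\mathcal B_{m,k}$ with $m\ge2$, we do not know whether the best coefficient supplied by Theorem 2 is optimal.

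## 9 Related Work

Apart from [12], the closest work we know is that of Helmbold, Sloan and Warmuth [6]. They study subgroups of $\mathbb Z^m$, whose VC-dimension on a box of side $n$ has order $\log n/\log\log n$ for fixed $m$. Theorem 2 shows that restricting to nonnegative combinations of just $m+1$ generators gives a larger order. Our models are linear or semilinear sets, whose polynomial time learnability was studied by Abe [1].

Arias and Khardon [2] bound the VC-dimension of Horn expressions in terms of their numbers of clauses, literals and terms. Nguyen and Pak [11] and Chistikov, Haase and Mansutti [4] bound the VC-dimension of Presburger formulas in terms of formula length. There the coefficients belong to the formula and stay fixed throughout the family. Here the coefficients are what has to be learned.

Several ingredients of the proof have precedents. Kannan [7] relates the coin problem to lattice translates of a simplex. Marklof [9] uses equidistribution in the space of lattices to study Frobenius numbers. Reading digits of a parameter from its multiples is the idea of the familiar example $\operatorname{sign}\sin(\theta x)$ (see [13]). Truncating to typical sequences, as in (3), is a standard device in the covering arguments of information theory that go back to Wyner [14].

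## References

1. Abe, N.: Polynomial Learnability of Semilinear Sets. Proceedings of COLT (1989)
2. Arias, M., Khardon, R.: Complexity Parameters for First Order Classes. Machine Learning **64** (2006) 121–144
3. Bekka, B., Mayer, M.: Ergodic Theory and Topological Dynamics of Group Actions on Homogeneous Spaces. Cambridge University Press (2000)
4. Chistikov, D., Haase, C., Mansutti, A.: Geometric Decision Procedures and the VC Dimension of Linear Arithmetic Theories. Proceedings of LICS (2022)
5. Ehrenfeucht, A., Haussler, D., Kearns, M., Valiant, L.: A General Lower Bound on the Number of Examples Needed for Learning. Information and Computation **82** (1989) 247–261
6. Helmbold, D., Sloan, R., Warmuth, M.: Learning Integer Lattices. SIAM Journal on Computing **21** (1992) 240–266
7. Kannan, R.: Lattice Translates of a Polytope and the Frobenius Problem. Combinatorica **12** (1992) 161–177
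8. Kleinbock, D., Margulis, G.: On Effective Equidistribution of Expanding Translates of Certain Orbits in the Space of Lattices. Number Theory, Analysis and Geometry, Springer (2012) 385–396; arXiv:math/0702433
9. Marklof, J.: The Asymptotic Distribution of Frobenius Numbers. Inventiones Mathematicae **181** (2010) 179–207
10. Moore, C.C.: Ergodicity of Flows on Homogeneous Spaces. American Journal of Mathematics **88** (1966) 154–178
11. Nguyen, D., Pak, I.: VC-Dimensions of Short Presburger Formulas. Combinatorica **39** (2019) 923–932
12. Nienhuys-Cheng, S.-H., Polman, M.: Sample PAC-Learnability in Model Inference. Proceedings of ECML (1994)
13. Vapnik, V.: Statistical Learning Theory. Wiley (1998)
14. Wyner, A.: The Common Information of Two Dependent Random Variables. IEEE Transactions on Information Theory **21** (1975) 163–179
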